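# The polynomial-time rate of online pairwise ranking under low noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The rates known for online pairwise learning are slower than the best batch rates. For ranking, we determine how much of this gap is forced by computation. Suppose that the Bayes ranking is induced by a linear score of $d$ features, that this score has a bounded density, and that the noise condition of Clémençon, Lugosi and Vayatis holds with exponent $\alpha\in(0,1]$. Up to factors polynomial in $d$ and $\log T$, empirical risk minimization on $T$ examples then has excess risk at most $T^{-1/(2-\alpha)}$. We give a one-pass, polynomial-time algorithm with excess risk $T^{-\alpha/(2+\alpha)}$. We prove that no polynomial-time algorithm, online or batch, has a better exponent, unless sparse parities with noise can be detected in polynomial time. More generally, if each example may be compared only with its $W$ predecessors, the optimal polynomial-time rate is $T^{-\alpha/(2+\alpha)}+(WT)^{-\alpha/(2+2\alpha)}$.

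**Keywords** Pairwise learning · Online learning · Ranking · Low noise · Computational lower bounds

**Mathematics Subject Classification** 68Q32 · 68Q17 · 68T05 · 62L20

## 1 Introduction

Let $z_t=(x_t,y_t)$, $t=1,\dots,T$, be independent examples from an unknown distribution $\rho$ on $\mathcal X\times\mathcal Y$. Labels are compared by an antisymmetric function $r:\mathcal Y^2\to[-1,1]$, the main example being $r(y,y')=\operatorname{sgn}(y-y')$. A ranking rule $f:\mathcal X^2\to[-1,1]$ has pairwise hinge risk
$$\mathcal E(f)=\mathbb E\big(1-r(y,y')f(x,x')\big)_+ .$$
Put $f_\rho(x,x')=\mathbb E[r(y,y')\mid x,x']$. The risk is minimized by the Bayes rule $f_c=\operatorname{sgn}f_\rho$, and
$$\mathcal E(f)-\mathcal E(f_c)=\mathbb E\big[|f_\rho|\,|f-f_c|\big].\tag{1}$$
For $r=\operatorname{sgn}(y-y')$ and a $\pm1$-valued rule, (1) is twice the excess probability of misranking a pair.

Guo, Ying and Zhou [14] analysed an online kernel algorithm for the pairwise hinge loss that compares every new example with all earlier ones. For $r=yy'$ they obtained an excess risk of order $T^{-1/4}$, up to logarithms, in their most favourable case. They pointed out that batch methods have better rates and asked for an improvement. They also proposed restricting the comparisons to a finite buffer.

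In ranking, the benchmark for batch rates is due to Clémençon, Lugosi and Vayatis [4]. Under a weak noise condition with exponent $\alpha$, minimizing the empirical ranking risk over a VC class that contains the Bayes rule gives the rate $T^{-1/(2-\alpha)}$. This minimization is intractable in general, and computational cost is the reason for using online methods. So the underlying question is which rate an efficient algorithm can attain.

This paper answers that question for scoring functions that are linear in a given feature map. Under a standard hardness hypothesis, the best exponent attainable in polynomial time is exactly $\alpha/(2+\alpha)$, and a one-pass algorithm attains it. The exponent never exceeds $1/3$. Hence efficient algorithms miss even the rate $T^{-1/2}$, which empirical risk minimization has without any noise condition. We also find the exact exponent for every buffer size.

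Section 2 presents the algorithm and the results, and Section 2.1 compares them with earlier work. The proofs are in Section 3. Section 4 lists the remaining questions.

## 2 Learning algorithm and main results

Let $\phi:\mathcal X\to\mathbb R^d$ be a known feature map with $\|\phi(x)\|\le1$, and write $\Delta=\Delta(x,x')=\phi(x)-\phi(x')$. Fix $\alpha\in(0,1]$ and $B,c\ge1$. We assume that there is a score $s:\mathcal X\to\mathbb R$ with the following properties.

* **(A1)** Almost surely $f_\rho(x,x')\,(s(x)-s(x'))\ge0$. Moreover $\sup_x|s(x)-\langle w,\phi(x)\rangle|\le1/T$ for some $w$ with $\|w\|\le1$.
* **(A2)** The random variable $s(x)$ has a density bounded by $B$.
* **(A3)** For every $x$ and every $u>0$, $\;\mathbb P_{x'}\big(|f_\rho(x,x')|\le u\big)\le c\,u^\alpha$.

Assumption (A1) says that the model contains the Bayes ranking. Assumption (A3) is the tail form of the noise condition in [4, Section 5]: it follows from $\mathbb E_{x'}|f_\rho(x,x')|^{-\alpha}\le c$ by Markov's inequality. Bounded densities as in (A2) appear in the examples of [4]. We assume no link function, no smoothness of $f_\rho$, and nothing else about the inputs.

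A *learner with buffer size $W$* sees all inputs, but it sees labels only through the comparisons $r(y_t,y_j)$ with $1\le t-j\le W$. The case $W=T$ is the pairing scheme of [14]. Set
$$R_\alpha(T,W)=T^{-\frac{\alpha}{2+\alpha}}+(WT)^{-\frac{\alpha}{2+2\alpha}} .$$

Our algorithm maintains an ellipsoid $E(v,A)=\{v+Aq:\|q\|\le1\}$ that contains $w$. It looks for pairs that the current score $v$ nearly ties but on which the ellipsoid is uncertain. If such pairs are common, their comparisons shrink the ellipsoid. If they are rare, then $s$ is nearly constant on the level sets of $v$, and those sets can be ranked by voting.

Let $T\ge3$. With absolute constants $C_0,C_1\ge1$ fixed in Section 3, put $\Gamma=C_0d^6\log^3T$ and
$$h=\max\Big\{\Big(\frac{\Gamma}{T}\Big)^{\frac1{2+\alpha}},\Big(\frac{\Gamma}{WT}\Big)^{\frac1{2+2\alpha}}\Big\},\qquad b=\frac1{32d},\qquad \delta=\frac{c\sqrt d\,h^\alpha}{b},\qquad n=\Big\lceil\frac{10d\log T}{b^4h^2}\Big\rceil .$$
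Here $h$ is the weakest signal that the algorithm uses, $\delta$ is the smallest mass that it resolves, and $n$ is the number of pairs per update. The remaining parameters are
$$L=\Big\lfloor\frac n\delta\Big\rfloor,\qquad F=\min\Big\{W+1,\Big\lceil\frac1\delta\Big\rceil\Big\},\qquad G=\Big\lceil\frac{162\,n}{(F\delta)^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{\sqrt d}{bh}\Big\rceil,$$
$$N=\lceil32d^2\log(2T)\rceil,\qquad \varepsilon_1=C_1Bd^{5/2}\delta\log T .$$
If $\varepsilon_1>1/8$, the algorithm returns the zero score. Otherwise $\delta\le1/8$ and $h\le1$, which we assume from now on.

The *scales* are the numbers $\gamma\in\{1,\frac12,\frac14,\dots\}$ that exceed $\delta/2$. Given $(v,A)$, a *bin* of scale $\gamma$ is a set
$$I=\{x:\ lb\gamma\le\langle v,\phi(x)\rangle<(l+1)b\gamma\},\qquad l\in\mathbb Z .$$
A pair in $I\times I$ is *wide* if $\|A^\top\Delta\|_\infty>\gamma$. It then has *type* $(\gamma,I,i)$, where $i$ is the first coordinate at which this norm is attained. Within a stretch of the stream, the *matched pairs* of $I$ are formed by its first and second arrivals, its third and fourth arrivals, and so on. A *frame* is a stretch of $F$ consecutive examples.

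With $a=1/(2d)$, the *update in the unit direction $e$* is
$$v\leftarrow v+\frac{a(1-a)}{2(1+a)}\,Ae,\qquad A\leftarrow\sqrt{1+\tfrac54a^2}\;A\Big(\mathrm{Id}-\big(1-(1+a)^{-1/2}\big)ee^\top\Big).\tag{2}$$

**Definition 1** One *run* starts from $v=0$ and $A=2\,\mathrm{Id}$. Each step reads fresh examples.

1. *Search.* While $\|v\|>2$, apply (2) with $e=-A^\top v/\|A^\top v\|$. Then read $L$ examples. If some type occurs at least $n$ times among the matched pairs of its bin, select one such type. Otherwise go to Step 3.

2. *Update.* Read $G$ frames. From each, keep the first matched pair of the selected type $(\gamma,I,i)$, if there is one. For each of the first $n$ kept pairs put
$$\ell=(A^\top\Delta)_i,\qquad u=\frac{A^\top\Delta}{\ell},\qquad \psi=\frac12+\frac{\langle v,\Delta\rangle}{2b\ell},\qquad \tilde r=r(y,y')\operatorname{sgn}\ell .$$
Let $\hat u$ be the average of $u$, and let $\hat g_j$ be the average of $\tilde r\psi^ju$ for $0\le j\le J+1$. Choose $j$ to maximize $2^{-j}\|\hat g_j\|$. If the maximum is at least $bh$, put $e=\hat g_j/\|\hat g_j\|$. Otherwise put $e=\hat u/\|\hat u\|$. Apply (2) and return to Step 1.

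3. *Form cells.* Read $L$ examples, and call the first arrival in each bin its *centre*. A point $x$ is *covered* at scale $\gamma$ if its bin of that scale has a centre $x'$ and $\|A^\top\Delta(x,x')\|_\infty\le\gamma$. Let $\gamma(x)$ be the smallest such scale, or $2$ if there is none. The *cell* of $x$ is specified by $\gamma(x)$ and the bin of $x$ at that scale. The points with $\gamma(x)=2$ form one further cell.

4. *Vote.* Read $G$ frames. In each, compare the last $\lfloor F/2\rfloor$ examples with the first $\lfloor F/2\rfloor$. On each product of two cells, let $\hat f$ be the sign of the sum of the comparisons that fall in that product.

5. *Fit a score.* Read $m=\lfloor1/(8\varepsilon_1)\rfloor$ disjoint pairs. Run the perceptron on the vectors $\hat f(x,x')\Delta(x,x')$ until its iterate $\hat v$ has a positive inner product with all of them. Return $\hat v$.

A run returns $0$ if it needs more than $N$ updates (2), keeps fewer than $n$ pairs in Step 2, or needs more than $4/\delta^2$ perceptron updates. The algorithm performs $\lceil\log_2T\rceil$ successive runs on the first half of the stream. Among the resulting rules $f_{\hat v}=\operatorname{sgn}\langle\hat v,\Delta\rangle$, it outputs one with the least empirical risk on disjoint consecutive pairs from the second half.

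The algorithm reads the stream once and has buffer size $W$. It uses $\operatorname{poly}(d,T)$ arithmetic operations, comparisons and square roots.

**Theorem 1** *Under (A1)–(A3), for every $T\ge3$ and $1\le W\le T$, the output satisfies*
$$\mathbb E\big[\mathcal E(f_{\hat v})-\mathcal E(f_c)\big]\le C\,cB\,d^7\log^3T\;R_\alpha(T,W),$$
*where $C$ is an absolute constant.*

The tolerance in (A1) accommodates smooth kernels. For example, let $s$ lie in the unit ball of a Gaussian RKHS on a compact subset of $\mathbb R^p$. Truncating the Taylor features at degree $O(\log T)$ gives the required approximation with $d=O(\log^pT)$.

The matching lower bound rests on the difficulty of sparse parity with noise [12, 23]. Let $k=\lceil\log_2p\rceil$. For $S\subset\{1,\dots,p\}$ of size $k$, let $P_S$ be the law of $(\sigma,\zeta)\in\{\pm1\}^p\times\{\pm1\}$, where $\sigma$ is uniform and $\mathbb E[\zeta\mid\sigma]=\frac12\prod_{j\in S}\sigma_j$. Let $P_0$ be the uniform law.

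**Hypothesis (SP)** No randomized $\operatorname{poly}(p)$-time algorithm with access to independent samples does the following for all large $p$: it accepts with probability at least $2/3$ under every $P_S$, and with probability at most $1/3$ under $P_0$.

The best known algorithms for this problem take time $p^{\Omega(\log p)}$; see [23]. Call a learner *efficient* if it runs in time $\operatorname{poly}(d,T)$ and outputs a rule $f:\mathcal X^2\to[-1,1]$ that can be evaluated in such time. The rule need not come from a score, and the learner need not be online.

**Theorem 2** *Assume (SP). Fix $\alpha\in(0,1]$, constants $\epsilon,C>0$, and an efficiently computable buffer size $W=W(T)$. No efficient learner with buffer size $W$ satisfies*
$$\mathbb E\big[\mathcal E(f)-\mathcal E(f_c)\big]\le C\,d^{C}\,T^{-\epsilon}R_\alpha(T,W)\tag{3}$$
*for all $d$, $T$ and $\rho$ obeying (A1)–(A3) with $B=d$ and $c=145$. This holds for $r=\operatorname{sgn}(y-y')$, $\mathcal X\subset[0,1]^d$, $\phi(x)=x/\sqrt d$, exactly linear scores, and labels with ten values. For $W=T$ it also holds for learners that see the labels themselves.*

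Say that a learner *attains the exponent $\beta$* if its expected excess risk is at most $\operatorname{poly}(d,B,c,\log T)\,T^{-\beta}$.

**Corollary 3** *Consider $r=\operatorname{sgn}(y-y')$ and exactly linear scores under (A1)–(A3). Empirical risk minimization attains the exponent $1/(2-\alpha)$. Under (SP), the largest exponent attained by an efficient learner is $\alpha/(2+\alpha)$. With buffer size $\lceil T^\vartheta\rceil$, for rational $\vartheta\in[0,1]$, it is*
$$\min\Big\{\frac{\alpha}{2+\alpha},\ \frac{\alpha(1+\vartheta)}{2+2\alpha}\Big\}.$$

For $\alpha=1$, empirical risk minimization has the rate $T^{-1}$. The best polynomial-time rate is $T^{-1/3}$, and it requires a buffer of about $T^{1/3}$ examples. With a constant buffer the best polynomial-time rate is $T^{-1/4}$.

The exponent has a simple origin. A subpopulation of mass $\delta$ supplies $\delta T$ examples, and (A3) guarantees a signal of order $\delta^{1/\alpha}$ in its internal comparisons. This signal is detectable when $\delta T\cdot\delta^{2/\alpha}\gtrsim1$, that is, when $\delta\gtrsim T^{-\alpha/(2+\alpha)}$. A smaller subpopulation can be placed only through its comparisons with the other examples. Those may be statistically decisive and still encode a hard computational problem.

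### 2.1 Related work and discussion

The online analyses in [14, 18, 24] control a convex pairwise risk. Yang et al. [25] showed that a buffer of size one already gives the rate $T^{-1/2}$ for such risks. These results reach the Bayes risk when the model contains a near-minimizer of the convex risk over all functions. Assumption (A1) does not provide one. On the limitations of convex surrogates in ranking, see also [10].

Fast batch rates were obtained for empirical risk minimization in [4, 26], for convex losses in [19, 21], and for plug-in rules in [5]. The first group imposes no computational constraint. The others need assumptions on approximation or smoothness to reach the Bayes risk. Over linear scores, empirical risk minimization is Han's maximum rank correlation estimator [15]. The Isotron [16] is an efficient alternative when the regression function is a monotone Lipschitz function of the score. We assume no such link.

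Step 2 borrows from work on noisy halfspaces. Reweighting examples in a band around the current boundary is used in [8] to handle Tsybakov noise for well-behaved marginals, such as log-concave ones. Cutting planes from reweighted examples are used in [3], and (2) is a shallow-cut ellipsoid step [13]. For arbitrary marginals, efficient classifiers can match the upper bound on the noise rate [7], but reaching the Bayes error is hard [3, 9].

Ranking differs from classification because the band consists of pairs inside level sets, and these sets cover the input space. An empty band is therefore informative. Comparisons are also known to make halfspaces easier in active learning [17].

Our lower bound follows an idea of Decatur, Goldreich and Ron [6]: a hard problem can be combined with a leak of its secret that only large samples reveal. Here the noise condition itself forces the leak and dictates its size. Conjunctions served as hard instances in [3, 11]. To silence all other comparisons inside the hard subpopulation we use dice of the kind introduced by Steinhaus and Trybuła [22]. A computational gap in estimation rates, conditional on another average-case hypothesis, was established for sparse principal components in [1].

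## 3 Technical results and proofs

In Section 3.1 and in the proof of Theorem 1, $C$ denotes absolute constants.

### 3.1 General technical results

We first check that the stream is long enough. A run reads at most $(N+2)(n/\delta+GF)$ examples. We have $2\le F\le2/\delta$ and $1/F\le1/W+\delta$, so
$$GF\le Cn\Big(\frac1\delta+\frac1{W\delta^2}\Big).$$
Also $n\le Cd^5h^{-2}\log T$ and $\delta\ge d^{3/2}h^\alpha$. Hence, if $C_0$ is large enough,
$$\lceil\log_2T\rceil(N+2)\Big(\frac n\delta+GF\Big)\le Cd^6\log^3T\,\Big(h^{-2-\alpha}+\frac{h^{-2-2\alpha}}W\Big)\le\frac T2 .$$
In particular, with $\varepsilon=b^2h$,
$$T\delta\ge n\ge\varepsilon^{-2}.\tag{4}$$

The first lemma is the usual shallow-cut estimate.

**Lemma 3.1** After the update (2), the new ellipsoid contains every point $v+Aq$ with $\|q\|\le1$ and $\langle e,q\rangle\ge-1/(2d)$. The volume is multiplied by at most $\exp(-1/(32d))$.

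*Proof* Write $q=te+q^\perp$ with $q^\perp\perp e$, so that $-a\le t\le1$. Adding $a(t+a)(t-1)\le0$ to $\|q\|^2\le1$ and completing the square gives
$$\|q^\perp\|^2+(1+a)\Big(t-\frac{a(1-a)}{2(1+a)}\Big)^2\le1+\tfrac54a^2 .$$
This describes the new ellipsoid. The logarithm of the volume ratio is
$$\tfrac d2\log\big(1+\tfrac54a^2\big)-\tfrac12\log(1+a)\le\tfrac{5a}{16}-\tfrac{3a}{8}=-\tfrac1{32d}.\qquad\square$$

Define the *weight* of a type $(\gamma,I,i)$ by
$$\kappa=\frac{\mathbb P\big((x,x')\text{ has this type}\big)}{\mathbb P(I)},$$
ignoring bins of probability zero. Note that $\kappa\le\mathbb P(I)$. Let $Q$ be the law of $(z,z')$ conditioned on having the type, and put $g_j=\mathbb E_Q[\tilde r\psi^ju]$. Let $\mathcal B$ be the ball of radius $1/T$ around $w$.

The next lemma is the main step. The difficulty is that strong comparisons between almost tied points can mask the weak comparisons that carry information about $w$. Choosing among the weights $\psi^j$ removes this effect.

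**Lemma 3.2** Suppose that $\mathcal B\subset E(v,A)$ and that the selected type has weight $\kappa>\delta$. Suppose also that $\hat u$ and all the $\hat g_j$ are within $\varepsilon$ of their means under $Q$. Then the direction $e$ of Step 2 satisfies
$$\langle e,A^{-1}(w'-v)\rangle\ge-\frac1{2d}\qquad\text{for all }w'\in\mathcal B .$$

*Proof* Put $q=A^{-1}(w-v)$, so that $\|q\|\le1$. For a pair of the selected type we have $|\ell|>\gamma>\delta/2$ and $|\langle v,\Delta\rangle|\le b\gamma$. Hence $\psi\in[0,1]$. Moreover $u_i=1$ and $\|u\|\le\sqrt d$.

Let $\xi=(s(x)-s(x'))/\ell$. By (A1) and (4),
$$\big|\xi-b(2\psi-1)-\langle u,q\rangle\big|\le\frac4{T\delta}\le\varepsilon .\tag{5}$$
By (A1) again, $\mathbb E[\tilde r\xi\mid x,x']=|f_\rho\,\xi|$. Since $u_i=1$, the number $\mathbb E_Q[\tilde r\psi^j]$ is a coordinate of $g_j$. Multiplying (5) by $\tilde r\psi^j$ and taking expectations therefore gives, for $0\le j\le J$,
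$$0\le\mathbb E_Q\big[|f_\rho\,\xi|\,\psi^j\big]\le\varepsilon+b\big(2\|g_{j+1}\|+\|g_j\|\big)+\langle g_j,q\rangle .\tag{6}$$

*Case 1: the maximum in Step 2 is at least $bh$.* Since $2^{-J-1}\sqrt d<bh$, the maximizer $j$ is at most $J$. It satisfies $\|\hat g_{j+1}\|\le2\|\hat g_j\|$ and $\varepsilon\le b\|\hat g_j\|$. By (6),
$$\langle\hat g_j,q\rangle\ge-2\varepsilon-b\big(5\|\hat g_j\|+3\varepsilon\big)\ge-8b\|\hat g_j\| .$$

*Case 2: the maximum is below $bh$.* Then $\|\hat g_0\|<bh$ and $\|\hat g_1\|<2bh$. Inequality (6) with $j=0$ gives
$$\mathbb E_Q|f_\rho\,\xi|\le bh(1+7b+3b^2)\le2bh .$$
By (A3),
$$Q\big(|f_\rho|\le h\big)\le\frac{\mathbb P(I)\,ch^\alpha}{\mathbb P(I)\,\kappa}\le\frac b{\sqrt d}.$$
On this event we use $|\langle u,q\rangle|\le\sqrt d$, and on its complement we use (5). This yields
$$\mathbb E_Q|\langle u,q\rangle|\le b+2b+b+\varepsilon\le5b ,$$
so $|\langle\hat u,q\rangle|\le6b$. Also $\|\hat u\|\ge\hat u_i=1$.

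In both cases $\langle e,q\rangle\ge-8b=-1/(4d)$.

It remains to pass from $w$ to $w'\in\mathcal B$. Every pair used has $\|A^{-\top}u\|=\|\Delta\|/|\ell|\le4/\delta$. The vector normalized to obtain $e$ has norm at least $bh$, so $\|A^{-\top}e\|\le4/(\delta bh)$. By (4),
$$|\langle e,A^{-1}(w'-w)\rangle|\le\frac4{T\delta bh}\le4b^3h\le\frac1{4d}.\qquad\square$$

**Lemma 3.3** Fix $(v,A)$ and a type of weight $\kappa$. Let $Z$ be the number of its occurrences in Step 1.

(i) If $\kappa\le\delta$, then $\mathbb P(Z\ge n)\le0.83^n$.

(ii) If $\kappa\ge64\delta$, then $\mathbb P(Z<n)\le2\exp(-n)$.

(iii) If $\kappa>\delta$ and the type is selected, then Step 2 keeps at least $n$ pairs with probability at least $1-\exp(-n/4)$. Given their number, the kept pairs are independent with law $Q$.

*Proof* Let $M=\mathbb P(I)$ and $\pi=\kappa/M$. Given the arrival times in $I$, the matched pairs are independent with law $\rho(\cdot\mid x\in I)^{\otimes2}$. Each has the type with probability $\pi$, and those that have it are independent with law $Q$. This proves the last assertion. It also shows that $Z$ is binomial with parameters $\lfloor U/2\rfloor$ and $\pi$, given the number $U\sim\operatorname{Bin}(L,M)$ of arrivals.

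(i) We have
$$\mathbb E2^Z\le\mathbb E(1+\pi/2)^U\le\exp(L\kappa/2)\le\exp(n/2).$$
Markov's inequality gives the claim.

(ii) Here $LM\ge L\kappa\ge32n$. By Chernoff's bound, $U\ge LM/2$ except with probability $\exp(-4n)$. In that case $Z$ has conditional mean at least $L\kappa/8\ge4n$. A second Chernoff bound gives the claim.

(iii) We show that a frame contains a matched pair of the type with probability at least $(F\delta)^2/81$. Let $\lambda=FM$.

If $\lambda\le8$, each half of the frame contains an arrival with probability at least $1-\exp(-\lambda/3)\ge\lambda/9$. The probability in question is then at least $\lambda^2\pi/81=F^2M\kappa/81$, and $M\ge\kappa>\delta$.

If $\lambda>8$, Chebyshev's inequality gives at least $\lambda/2$ arrivals with probability at least $1/2$. There are then at least $\lambda/8$ matched pairs. The probability in question is at least $\frac12(1-\exp(-F\delta/8))$, which suffices because $F\delta\le2$.

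The expected number of kept pairs is thus at least $2n$, and Chernoff's bound applies. $\square$

When $\|v\|\le2$, there are at most $5/(b\gamma)$ nonempty bins of scale $\gamma$, and at most $20/(b\delta)$ in all.

**Theorem 4** *With probability at least $7/8$, a run reaches Step 3 in a state where*
$$w\in E(v,A),\qquad\|v\|\le2,\qquad\text{every type has weight at most }64\delta .\tag{7}$$

*Proof* Consider one pass through Steps 1 and 2, conditionally on the past. There are at most $20d/(b\delta)\le T$ types. By Lemma 3.3, the following statements hold except with probability $T(0.83^n+2\exp(-n))+\exp(-n/4)\le T^{-4}$:

* if a type is selected, its weight exceeds $\delta$ and at least $n$ pairs are kept;
* if no type is selected, all weights are at most $64\delta$.

The vectors $\hat u$ and $\hat g_j$ have $(J+3)d\le T$ coordinates in total. Each coordinate is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, all these vectors are within $\varepsilon$ of their means except with probability
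$$2T\exp\big(-n\varepsilon^2/(2d)\big)\le2T^{-4}.$$
There are at most $N+1\le T$ passes. So with probability at least $7/8$ no exception ever occurs, and we work on this event.

Initially $\mathcal B\subset E(v,A)$. By Lemmas 3.1 and 3.2, every update in Step 2 preserves this inclusion. So does every update in Step 1, because $\|v\|>2\ge\|w'\|$ implies $\langle v,w'-v\rangle\le0$ for $w'\in\mathcal B$.

Comparing volumes after $k$ updates gives $T^{-d}\le2^d\exp(-k/(32d))$. Thus no more than $N$ updates are needed, and the run reaches Step 3 in a state satisfying (7). $\square$

The score $v$ in (7) need not rank well. The next two lemmas show that its level sets nevertheless determine the ranking. Call a product of two cells *pure* if $s(x)-s(x')$ has a constant nonzero sign on it.

**Lemma 3.4** Assume (7). Except with probability $CBd^{5/2}\delta\log T$ over Step 3 and a fresh pair $(x,x')$, the pair lies in a pure product and satisfies $|s(x)-s(x')|>3\delta$.

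*Proof* Consider a bin $I$ of mass $M$. It has no centre with probability at most $\exp(-LM)$. Otherwise its centre has the law of $x$ given $x\in I$. In that case the expected uncovered mass in $I$ is the sum of the weights of its $d$ types. The expected uncovered mass in $I$ is therefore at most
$$M\exp(-LM)+64d\delta\le\frac1L+64d\delta\le66d\delta .$$
If $\gamma(x)=2\gamma$ for a scale $\gamma$, then $x$ is uncovered at scale $\gamma$. Consequently
$$\mathbb E\gamma(x)\le\delta+\sum_\gamma2\gamma\cdot\frac5{b\gamma}\cdot66d\delta\le Cd^2\delta\log T .\tag{8}$$

Write $w=v+Aq$ with $\|q\|\le1$. Two points in a cell of scale $\gamma\le1$ have scores that differ by at most
$$|\langle v,\Delta\rangle|+\|A^\top\Delta\|+\frac2T\le b\gamma+2\sqrt d\,\gamma+\frac2T\le3\sqrt d\,\gamma .$$
The bound $3\sqrt d\,\gamma$ also holds for the cell with $\gamma=2$. Hence both conclusions hold whenever
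$$|s(x)-s(x')|>3\sqrt d\,\big(\gamma(x)+\gamma(x')\big).$$
By symmetry and (A2), this inequality fails with probability at most
$$2\,\mathbb P\big(|s(x)-s(x')|\le6\sqrt d\,\gamma(x)\big)\le24B\sqrt d\;\mathbb E\gamma(x).$$
Now apply (8). $\square$

**Lemma 3.5** Fix the cells. The probability, over Step 4 and a fresh pair, that the pair lies in a pure product and $\hat f(x,x')\ne\operatorname{sgn}(s(x)-s(x'))$ is at most $\delta$.

*Proof* Consider a pure product of cells with masses $M,M'>0$, and let $\mu$ be the mean of $|f_\rho|$ on it. Put $F'=\lfloor F/2\rfloor$, and let $V$ be the vote on this product divided by $GF'^2$.

By (A1) and purity, $\mathbb EV$ has the correct sign and absolute value $MM'\mu$. Two summands of $V$ are independent unless they share an example, so
$$\operatorname{Var}V\le\frac{MM'^2+M^2M'}{GF'}+\frac{MM'}{GF'^2}.$$
The choice of $G$ gives $GF'\ge n/\delta$ and $GF'^2\ge n/\delta^2$.

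Let $M(x)$ be the mass of the cell of $x$, and put $\eta(x)=(1+\delta/M(x))/\sqrt n$. By Chebyshev's inequality, the vote is wrong with probability at most
$$\min\Big\{1,\frac{\eta(x)^2}{\mu^2}\Big\}+\min\Big\{1,\frac{\eta(x')^2}{\mu^2}\Big\},$$
where $(x,x')$ is any pair in the product. At least half of the product, by mass, satisfies $|f_\rho|\le2\mu$. Sum over pure products and use the symmetry of $|f_\rho|$. The probability in the lemma is then at most
$$4\,\mathbb E\min\big\{1,\,4\eta(x)^2/f_\rho(x,x')^2\big\}.$$

For every $x$ and $t>0$, (A3) gives
$$\mathbb E_{x'}\min\{1,t^2/f_\rho^2\}\le\int_0^1c\,(t/\sqrt\lambda)^\alpha\,d\lambda\le2ct^\alpha .$$
There are at most $1+20/(b\delta)$ cells, so $\mathbb E\eta(x)\le22/(b\sqrt n)\le h$. By Jensen's inequality, the probability is at most $8c(2h)^\alpha\le\delta$. $\square$

We now construct the distributions for the lower bound. Let $p$ be large, $k=\lceil\log_2p\rceil$ and $d=p+2$. Let $0<\omega\le1/2$ and $\theta=\omega^{1/\alpha}$, and suppose that $3k\theta\le1$. For a set $S$ of size $k$, generate an example from $\rho_S$ as follows.

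* Draw $t$ uniformly from $[0,1]$. The example is *rare* with probability $\omega$ and *common* otherwise.
* For a common example, put $x=(0,0,t)\in\mathbb R\times\mathbb R^p\times\mathbb R$, $s_0(x)=t$ and $D=0$. Draw $\chi\in\{\pm1\}$ with mean $t$.
* For a rare example, draw $(\sigma,\zeta)$ from $P_S$. Independently for each $j$, let $a_j=0$ if $\sigma_j=-1$, and let $a_j$ be uniform on $\{0,1\}$ if $\sigma_j=1$. Put
$$x=(1,a,t),\qquad\nu=\#\{j\in S:a_j=0\},\qquad s_0(x)=t+2-3\nu .$$
If $\zeta=1$, let $D$ equal $2$ or $-2$ with probabilities $\frac23$ and $\frac13$. If $\zeta=-1$, let $D$ equal $-1$ or $3$ with probabilities $\frac34$ and $\frac14$. Draw $\chi\in\{\pm1\}$ with mean $\theta s_0(x)$, independently of $D$ given $x$. This is possible because $|s_0|\le3k$.
* In both cases the label is $y=D+\chi/4$.

**Lemma 3.6** For $r=\operatorname{sgn}(y-y')$, the distribution $\rho_S$ satisfies (A1)–(A3) with an exactly linear score, $B=d$ and $c=145$. A rare example has $\nu=0$ with probability $4^{-k}$. For rare $x$ and common $x'$, we have $f_\rho(x,x')=1/8$ if $\nu=0$, and $f_\rho(x,x')<-1/17$ otherwise.

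*Proof* We have $s_0(x)=\langle w_0,x\rangle$ with $w_0=(2-3k,\,3\cdot\mathbf 1_S,\,1)$ and $\|w_0\|\le5k$. Take $s=s_0/(5k\sqrt d)$. Within either group, $s_0(x)$ has density at most one, because of the summand $t$. So the density of $s(x)$ is at most $5k\sqrt d\le d$. We compute $f_\rho$ for the three kinds of pairs.

*Two common examples.* Here $f_\rho=(t-t')/2$.

*A rare and a common example.* We have $\mathbb P(a_j=1)=1/4$, $\mathbb E[\sigma_j\mid a_j=1]=1$ and $\mathbb E[\sigma_j\mid a_j=0]=-1/3$. Hence $\mathbb E[\zeta\mid x]=\frac12(-\frac13)^\nu$. The comparison equals $\operatorname{sgn}D$, and $\mathbb E[\operatorname{sgn}D\mid\zeta]=(5\zeta-1)/12$. Therefore
$$f_\rho(x,x')=\frac{\frac52(-\frac13)^\nu-1}{12}.$$
If $\nu=0$, this equals $1/8$ and $s_0(x)\ge2$. If $\nu\ge1$, it is at most $-13/216<-1/17$ and $s_0(x)\le0$. Since $s_0(x')\in[0,1]$, the signs agree as required by (A1).

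*Two rare examples.* The two dice never tie, and the first beats the second with probability $\frac23\cdot\frac34=\frac12$. By symmetry each die is also even against a copy of itself. Hence $\mathbb E[\operatorname{sgn}(D-D')\mid x,x']=0$, and
$$f_\rho(x,x')=\mathbb P(D=D'\mid x,x')\;\frac{\theta\,(s_0(x)-s_0(x'))}2 .$$
Since $\mathbb P(D=-1\mid x)\ge3/16$, the first factor is at least $1/32$.

This proves (A1). For (A3) we may take $u\le1$. Partners from the other group contribute at most $\mathbf 1\{u\ge1/17\}\le17u^\alpha$. Common partners of a common point contribute at most $4u$. Rare partners of a rare point contribute at most
$$\omega\min\{1,128u/\theta\}\le\omega(128u/\theta)^\alpha\le128u^\alpha .\qquad\square$$

### 3.2 Proofs of main results

*Proof of Theorem 1* The definitions give $h^\alpha\le\Gamma^{1/3}R_\alpha(T,W)$, and so
$$\varepsilon_1\le CcBd^6\log^2T\;R_\alpha(T,W).\tag{9}$$
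The excess risk is at most $2$, so the theorem holds if $\varepsilon_1>1/8$. Assume the contrary.

Consider one run, and condition on a state satisfying (7). Choose $C_1$ so that the probabilities in Lemmas 3.4 and 3.5 add up to at most $\varepsilon_1$. Since $m\varepsilon_1\le1/8$, with probability at least $7/8$ every pair in Step 5 satisfies
$$\hat f(x,x')=\operatorname{sgn}(s(x)-s(x')),\qquad \hat f(x,x')\langle w,\Delta\rangle\ge3\delta-\frac2T\ge\delta .$$
On vectors of norm at most $2$ with margin $\delta$, the perceptron stops within $4/\delta^2$ updates [20].

The $m$ vectors $\operatorname{sgn}(s(x)-s(x'))\Delta$ are independent and identically distributed. By the $\epsilon$-net theorem for halfspaces [2], with probability at least $7/8$ every halfspace that contains none of them has probability at most $Cd\log(2m)/m$. Apply this to $\{\,\cdot:\langle\hat v,\cdot\rangle\le0\}$. Together with Theorem 4 and (1), it shows that with probability at least $1/2$ the run returns a score satisfying
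$$\mathcal E(f_{\hat v})-\mathcal E(f_c)\le2\,\mathbb P(f_{\hat v}\ne f_c)\le Cd\,\varepsilon_1\log T .$$

The runs are independent, so at least one succeeds with probability at least $1-1/T$. By Hoeffding's inequality and a union bound, the final selection adds at most $C\sqrt{\log T/T}$ to the expected risk. Since $R_\alpha(T,W)\ge T^{-1/3}$, the theorem follows from (9). $\square$

*Proof of Theorem 2* Suppose that an efficient learner satisfies (3). We use it to contradict (SP).

*Choice of parameters.* Let $\omega$ be the largest power of $1/2$ such that
$$9k^2\,\omega^{2/\alpha}\min\{T\omega,\;2WT\omega^2\}\le\frac1{100}.\tag{10}$$
For a learner that sees the labels, replace the minimum by $T\omega$. In either case,
$$\omega\ge\frac{R_\alpha(T,W)}{100k},\qquad\theta=\omega^{1/\alpha}\le T^{-1/4}.$$
Take $T=p^{C'}$ for a sufficiently large integer constant $C'$. Since $4^k\le4p^2$, for all large $p$ we have $3k\theta\le1$ and
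$$Cd^CT^{-\epsilon}R_\alpha(T,W)\le\frac{\omega\,4^{-k}}{1000}.$$
By Lemma 3.6, (3) and Markov's inequality, the output on a sample from $\rho_S$ satisfies
$$\mathcal E(f)-\mathcal E(f_c)\le\frac{\omega\,4^{-k}}{100}\tag{11}$$
with probability at least $0.9$.

*Simulation.* Given samples $(\sigma,\zeta)$, we can carry out the construction of $\rho_S$ without knowing $S$, except for the coins $\chi$ of the rare examples. Replace these by fair coins, and run the learner on $T$ simulated examples.

Suppose that the samples come from $P_S$. A $\pm1$ coin with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair coin. Each replaced coin therefore contributes at most $9k^2\theta^2$. The expected number of such coins is $T\omega$.

The coin of a rare example affects a comparison only if the other example is also rare. A learner with buffer size $W$ can thus depend only on the coins of rare examples that have another rare example within distance $W$. Their expected number is at most $2WT\omega^2$.

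Condition on all inputs and dice, whose joint law is unchanged by the simulation. By the chain rule and (10), the true and simulated observations have divergence at most $1/100$. By Pinsker's inequality, their total variation distance is below $0.1$. Hence the simulated output satisfies (11), with the risk measured under $\rho_S$, with probability at least $0.8$.

*The test.* For a fresh rare example $x$ with its bit $\zeta$, and a fresh common example $x'$, put
$$\Theta(f)=\mathbb E\Big[\frac{5\zeta-1}{12}\,\big(1+f(x,x')\big)\Big].$$
Under $P_0$, the bit $\zeta$ is independent of $(x,x')$. So $\Theta(f)\le0$ for every rule $f$.

Under $P_S$, the quantity $\Theta(f)$ is the mean of $f_\rho(1+f)$ over such pairs. Lemma 3.6 gives $\Theta(f_c)=4^{-k}/4$. These pairs have probability $\omega(1-\omega)\ge\omega/2$, so (1) and (11) imply
$$\Theta(f)\ge\frac{4^{-k}}4-\frac{4^{-k}}{50}>\frac{4^{-k}}5 .$$

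With $O(16^k)=O(p^4)$ further samples, we estimate $\Theta(f)$ to within $4^{-k}/10$ with probability at least $0.9$. Accept if the estimate exceeds $4^{-k}/10$. This test runs in time $\operatorname{poly}(p)$. It accepts with probability at least $0.72$ under every $P_S$ and at most $0.1$ under $P_0$, which contradicts (SP). $\square$

*Proof of Corollary 3* The assertions about efficient learners follow from Theorems 1 and 2.

For empirical risk minimization we use [4, Corollary 6]. It concerns a class of ranking rules of VC dimension $V$ in which every rule satisfies the following condition: the first Hoeffding projection of its excess loss has variance at most a constant times $\Lambda^\alpha$, where $\Lambda$ is its excess risk. If the class contains the Bayes rule, the empirical minimizer has excess risk $O\big((V\log T/T)^{1/(2-\alpha)}\big)$ with probability at least $1-1/T$.

Here $V\le d$, and it remains to verify the variance condition. For a $\pm1$-valued rule $f$, put
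$$e(x)=\mathbb P_{x'}(f\ne f_c),\qquad\lambda(x)=\mathbb E_{x'}\big[|f_\rho|\,\mathbf 1\{f\ne f_c\}\big].$$
By (A3), $e(x)\le cu^\alpha+\lambda(x)/u$ for every $u>0$. Taking $u=\sqrt{\lambda(x)}$, or $u\to0$ if $\lambda(x)=0$, gives $e(x)\le(c+1)\lambda(x)^{\alpha/2}$. By Jensen's inequality, the variance is at most
$$\mathbb E\,e(x)^2\le(c+1)^2\Lambda^\alpha .\qquad\square$$

## 4 Conclusion

For well-specified linear ranking under low noise, a one-pass algorithm attains the rate $T^{-\alpha/(2+\alpha)}+(WT)^{-\alpha/(2+2\alpha)}$ with buffer size $W$. Under (SP), no polynomial-time algorithm improves the exponent. In this model the loss relative to empirical risk minimization is caused by computation. Once the buffer holds $T^{\alpha/(2+\alpha)}$ examples, reading the data online costs nothing further in the exponent.

Several questions remain open. The hard distributions use ten label values, and with binary labels faster efficient rates may be possible. We do not know whether (A2) can be removed, and we have not optimized the power of $d$. Finally, Theorem 1 applies to kernels that are well approximated by finitely many features. The exact polynomial-time rate for an arbitrary bounded kernel is not determined here.
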